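# The Regret Cost of Evaluating a Reinforcement Learning Algorithm from a Single Deployment

Claude

*Autonomous unpublished manuscript*

## Abstract

When an online reinforcement learning (RL) algorithm is the treatment in a trial, the quantity of interest is its *value*: the expected average return in a fresh deployment of $N$ episodes. The trial supplies one deployment, and learning makes its episodes dependent. For a fixed policy with returns in $[0,1]$, the sample mean has mean squared error (MSE) at most $1/(4N)$. For a $K$-armed bandit algorithm with minimax-order regret, we show that every estimator of its value has worst-case MSE of order at least $K/N$.

We determine what it costs to remove this loss. For linear MDPs, and for arbitrary i.i.d. episodes with a finite policy class, we give an algorithm with explicit action sampling probabilities whose value can be estimated from one deployment with MSE at most $(1+\varepsilon^2+O(\log^{-3}N))/(4N)$, whatever the dimension and horizon. Its regret is at most $e^{\pi/\varepsilon}\sqrt N$ times logarithms and a complexity factor. That factor is polynomial for linear MDPs and exponential in the horizon without a model. A lower bound for all algorithms and estimators shows that the constant $\pi$ cannot be improved. For problem classes that contain Bernoulli bandits with a growing number of arms and have complexity factor $N^{o(1)}$, the best worst-case MSE compatible with regret $N^{1/2+\alpha}$, $0<\alpha<1/2$, is

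$$\frac1{4N}\left(1+\frac{\pi^2+o(1)}{\alpha^2\log^2N}\right).$$

## 1 Introduction

In a digital health trial, the intervention under study may itself be an RL algorithm. Xu, Yan & Murphy (2024) define its treatment effect by comparing the value of the deployed algorithm with that of a baseline policy. To support after-study analysis, they modify RLSVI (Osband et al., 2016) so that its action sampling probabilities (ASPs) are explicit. They also argue that exploration randomness must not be conditioned on when the deployed algorithm is the object of evaluation.

Explicit ASPs allow importance sampling for a fixed target policy. The value of a learning algorithm poses a further difficulty, because it averages over runs that never happened. Let $G_i$ be the return of episode $i$ and $v_i$ its mean given the past. Let $\bar G$ and $\bar v$ be their averages, and let $J=\mathbb E\bar G$ be the value. Then

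$$\bar G-J=\frac1N\sum_{i=1}^N(G_i-v_i)+(\bar v-J).\tag{1}$$

The first term is ordinary sampling noise. The second records how well this particular run happened to learn, and a trial contains one draw of it. A fixed policy eliminates the second term but has linear regret. We ask how well an algorithm can learn while remaining as easy to evaluate as a fixed policy.

The closest published work is Zhang et al. (2024). They study trials with a fixed number of policy updates. They show that standard estimators of an algorithm's value can be inconsistent, and they give a replicability condition that restores consistency. Meng et al. (2026) reduce the variance of experiments that compare two given bandit algorithms.

Other work concerns different estimands. Known trade-offs between regret and inference concern arm means and gaps (Erraqabi et al., 2017; Simchi-Levi & Wang, 2023). Inference is also available for fixed policies (Hadad et al., 2021) and for the optimal value (Luedtke & van der Laan, 2016; Lu et al., 2026). Replicable bandits in the sense of Esfandiari et al. (2023) behave identically when their random seed is shared, which leaves the variation across seeds uncontrolled.

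**Our contribution.** We introduce Metered Soft Learning (MSL), a wrapper around an entropy-regularized learner.

- From one deployment, the value of MSL can be estimated with MSE at most $(1+\varepsilon^2+O(\log^{-3}N))/(4N)$. This bound does not depend on the size of the RL problem. The regret is $\tilde O(e^{\pi/\varepsilon}\sqrt N)$ times the complexity of the learner (Theorem 1).
- The result covers linear MDPs, where MSL runs in polynomial time. It also covers arbitrary i.i.d. episodes with a finite policy class, where the regret has a factor $|\mathcal A|^H$ (Proposition 1).
- On $K$-armed bandits, no algorithm and estimator can replace $\pi$ by a constant below $2\arccos K^{-1/2}$, which tends to $\pi$ (Theorem 2). Together the two theorems give the second-order minimax risk stated in the abstract (Corollary 2).

## 2 Problem Formulation

An agent runs $N\ge3$ episodes in sequence, with $N$ known. Each episode has horizon $H$, a finite action set $\mathcal A$, and a return $G=\sum_hR_h\in[0,1]$. Episodes are i.i.d. in the sense that the law of an episode, given the past, depends only on the policy used in it. We write $\mu$ for policies and reserve $\pi$ for the constant. Let $V(\mu)=\mathbb E_\mu G$. For a policy class $\mathcal P$, an algorithm has value and regret

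$$J=\mathbb E\bar G,\qquad \mathrm{Reg}=N\Big(\sup_{\mu\in\mathcal P}V(\mu)-J\Big).$$

An estimator $\hat J$ may use everything recorded in one deployment, including the algorithm's internal randomness. An algorithm has *explicit ASPs* if it draws each action from a distribution that it computes from the observed history. Throughout, $C$, $O(\cdot)$ and $\lesssim$ involve absolute constants only.

### 2.1 Soft Learners

Fix a reference policy $\mu^0\in\mathcal P$, and write $V_0=V(\mu^0)$. Suppose that an episode under $\mu\in\mathcal P$ yields an observable penalty $\psi\in[0,\Lambda]$, where $\Lambda\ge1$ and $\psi=0$ under $\mu^0$. Put $\Psi(\mu)=\mathbb E_\mu\psi$. For a temperature $\tau>0$, define the soft optimal value and the soft suboptimality by

$$F=\sup_{\mu\in\mathcal P}\{V(\mu)-\tau\Psi(\mu)\},\qquad \eta(\mu)=F-V(\mu)+\tau\Psi(\mu)\ge0.$$

**Assumption 1.** There is a known $B\ge1$ with the following property. For every $\tau\in(0,1/\Lambda]$, some algorithm with explicit ASPs plays policies $\mu_1,\dots,\mu_N\in\mathcal P$ such that, in every environment of the class,

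$$\mathbb P\Big(\sum_{i=1}^N\eta(\mu_i)\le B/\tau\Big)\ge1-N^{-2}.$$

We call such an algorithm a *soft learner*. We consider two settings.

**(A) Linear MDPs** (Jin et al., 2020). The initial state is $s_0$, rewards satisfy $R_h\in[0,1/H]$, and known features $\phi(s,a)\in\mathbb R^d$ have norm at most 1. For every measurable $f:\mathcal S\to[0,1]$,

$$\mathbb E[R_h+f(S_{h+1})\mid S_h=s,A_h=a]=\langle\phi(s,a),\theta_h^f\rangle,\qquad\|\theta_h^f\|\le2\sqrt d.$$

Here $\mathcal P$ consists of the Markov policies and $\mu^0$ is uniform. The penalty is $\psi=\sum_h\mathrm{KL}(\mu_h(\cdot\mid S_h)\,\|\,\mathrm{unif})$, which is computed from the ASPs.

**(B) No model.** States and rewards may depend on the whole history of the episode. We are given a finite class $\Pi$ of policies, and $\mathcal P$ consists of the mixtures $p$ over $\Pi$. The reference is the uniform mixture, and $\psi=\mathrm{KL}(p\,\|\,\mathrm{unif})$.

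**Proposition 1 (Soft learners).** *Assumption 1 holds in setting (A), with a polynomial-time learner, for*

$$B=Cd^3H^2\log^2(2dHN),\qquad \Lambda=1+H\log|\mathcal A|.$$

*It holds in setting (B) for*

$$B=C|\mathcal A|^H\log(N|\Pi|)\log N,\qquad \Lambda=1+\log|\Pi|.$$

*In both settings there is a policy $\mu^\tau\in\mathcal P$ with $\eta(\mu)\ge\tau\,\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu^\tau})$ for all $\mu\in\mathcal P$, where $\mathbb P_\mu$ is the law of an episode.*

Part (A) is a version of the fast rates for regularized RL of Tiapkin et al. (2023) and Zhao et al. (2025). Part (B) adapts the implicit exploration of Neu (2015). Appendix A proves both in the form we need.

## 3 Metered Soft Learning

The value of a soft learner's current policy is random. However, the penalized return $Y_i=G_i-\tau\psi_i$ satisfies

$$\mathbb E[Y_i\mid\text{past}]=F-\eta(\mu_i).\tag{2}$$

If $\tau$ is somewhat larger than $B/\sqrt N$, the terms $\eta(\mu_i)$ sum to $o(\sqrt N)$. The learner then behaves like one stationary arm of mean $F$ that also pays a small, *observed* bonus $\tau\psi_i$. Up to a negligible error, all run-to-run variation in what it learns appears in this bonus.

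MSL cancels the bonus using the reference policy. Let $\Delta=F-V_0\in[0,1]$. Each time the bonuses add up to $\Delta$, MSL gives up one learner episode and plays $\mu^0$ instead. The RL problem thereby becomes a problem with two stationary arms, of means $V_0$ and $F$.

**The learner's share.** If the learner receives a share $P(\Delta)$ of the episodes, the value is about $V_0+\Delta P(\Delta)$. A direct calculation shows that estimating this quantity inflates the variance bound by the factor

$$1+\frac{(\Delta P'(\Delta))^2}{P(1-P)}.$$

To keep the factor below $1+\varepsilon^2$, the angle $2\arcsin\sqrt P$ must move at speed at most $\varepsilon$ in $\log\Delta$. The angle has to travel from $0$ to $\pi$, which is the source of the factor $e^{\pi/\varepsilon}$.

Fix $\varepsilon\in(0,1]$ and set

$$\ell=\log N,\qquad\tau=\frac{\ell^7B}{\sqrt N},\qquad\Delta_0=\ell^5\tau\Lambda,\qquad\nu=\frac1{\ell^3\sqrt N}.$$

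For $x>0$, let $P(x)\in(0,1)$ be the unique solution of

$$\frac2\varepsilon\arcsin\sqrt P+\frac1\ell\log P-\log(1-P)=\log\frac{x}{\Delta_0}-2.\tag{3}$$

Put $P(x)=0$ for $x\le0$. Write $s(x)=P(x)(1-P(x))$ and $g(x)=xP(x)$.

**Proposition 2 (Share function).** *Let dots denote derivatives in $\log x$. For $x>0$:*

1. *$0<\dot P\le\min\{\varepsilon\sqrt s,\ \ell s\}$ and $|\ddot P|\le\ell^2s$.*
2. *$P(x)\le1/N$ if $x\le e\Delta_0$.*
3. *$x(1-P(x))\le e^{2+\pi/\varepsilon}\Delta_0$. If $x\ge\Delta_0$, then also $x(1-P(x))\ge\Delta_0/2$.*

---

**Algorithm 1** Metered Soft Learning (MSL)

1. If $\Delta_0\ge1$, or $N$ is below an absolute constant $N_0$, play $\mu^0$ throughout and output $\hat J=\bar G$.
2. **Screen.** Alternate between a soft learner and $\mu^0$. After $m$ pairs, let $D_m$ be the learner's total $Y$ minus the reference's total $Y$. Stop when $D_m\ge N\nu$ or $m=\lceil N\nu/\Delta_0\rceil$. Set $\tilde\Delta=D_m/m$ if $D_m\ge N\nu$, and $\tilde\Delta=0$ otherwise. Let $N'=N-2m$.
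3. If $g(\tilde\Delta)\le\nu$, play $\mu^0$ in the remaining $N'$ episodes and output their mean return.
4. **Measure.** Otherwise start a fresh soft learner. Run it and $\mu^0$ for $m'=\lceil N's(\tilde\Delta)/4\rceil$ episodes each. Let $\hat\Delta$ be the difference of their sample means of $Y$, raised to $\Delta_0$ if it is smaller.
5. **Meter.** Continue this learner until the episodes run out or the following sum over all its episodes reaches its target:
$$\sum_i\big(1+\tau\psi_i/\hat\Delta\big)\ge N'P(\hat\Delta).$$
Play $\mu^0$ in the remaining episodes.
6. Let $\bar Y_1$ and $\bar Y_0$ be the learner's and the reference's sample means of $Y$ over steps 4 and 5. Output $\hat J=\bar Y_0+g(\bar Y_1-\bar Y_0)$, truncated to $[0,1]$.

---

Every choice made by the wrapper is a deterministic function of past observations. MSL therefore has explicit ASPs.

## 4 Estimation Error and Regret Analysis

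**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in(0,1]$ and every environment in the class, MSL satisfies*

$$\mathbb E(\hat J-J)^2\le\frac{1+\varepsilon^2+C\ell^{-3}}{4N},\tag{4}$$

$$\mathbb E(\bar v-J)^2\le\frac{C(\varepsilon^2+\ell^{-6})}{N},\tag{5}$$

$$\mathrm{Reg}\le Ce^{\pi/\varepsilon}B\Lambda\sqrt N\,\ell^{12}.\tag{6}$$

The complexity of the RL problem enters only (6). For linear MDPs, the regret is $\tilde O(e^{\pi/\varepsilon}d^3H^3\sqrt N)$.

Bound (5) makes the second term of (1) negligible when $\varepsilon$ is small. The trial can then be analyzed as though its episodes were independent.

**Corollary 1.** *Consider any sequence of problems in setting (A) or (B), indexed by $N$. Suppose that $\mathrm{Var}_\mu(G)$ is bounded away from zero uniformly over $\mu\in\mathcal P$ and $N$. Run MSL with $\varepsilon_N\to0$, and suppose that the bound (6) is $o(N)$. If $\hat\sigma^2$ is the sample variance of the returns, then*

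$$\sqrt N(\bar G-J)/\hat\sigma\Rightarrow\mathcal N(0,1).$$

With an independent i.i.d. control arm of comparable size, the usual two-sample interval is thus asymptotically valid for the treatment effect.

### 4.1 Lower Bounds

We say that a class *contains $K$-armed Bernoulli bandits* if it includes, for every vector of means, an environment in which an episode amounts to choosing one of $K$ arms and observing a Bernoulli return. Each arm must be attainable by a policy in $\mathcal P$.

Setting (A) has this property when $2\le K\le\min\{d,|\mathcal A|\}$. The first action selects an arm. Its Bernoulli outcome determines an absorbing state and a reward of $0$ or $1/H$ at every step. Setting (B) has the property when $\Pi$ contains $K$ distinct fixed action sequences.

The lower bounds allow arbitrary algorithms, with or without explicit ASPs.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds for all $K\ge2$, $\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-12}$. If an algorithm and an estimator satisfy $\mathbb E(\hat J-J)^2\le(1+\varepsilon^2)/(4N)$ on all $K$-armed Bernoulli bandits, then on one of them*

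$$\mathrm{Reg}\ge\sin^2(\gamma/4)\,\min\Big\{\varepsilon^6N,\ e^{(\theta_K-\gamma)/\varepsilon}\sqrt N\Big\},\qquad\theta_K=2\arccos K^{-1/2}.$$

Let $\mathcal E_N(R)$ be the infimum of the worst-case MSE over all estimators and all algorithms with worst-case regret at most $R$.

**Corollary 2.** *Consider classes that satisfy Assumption 1 with $B\Lambda=N^{o(1)}$ and contain $K_N$-armed Bernoulli bandits with $K_N\to\infty$. For each fixed $\alpha\in(0,1/2)$,*

$$\mathcal E_N(N^{1/2+\alpha})=\frac1{4N}\left(1+\frac{\pi^2+o(1)}{\alpha^2\log^2N}\right).$$

Theorem 2 applies to RLSVI. With $H=1$, two arms, one-hot features and $\lambda=\sigma=1$, RLSVI is Gaussian Thompson sampling, whose regret is $O(\sqrt N)$ (Agrawal & Goyal, 2017). Every estimator of its value therefore has worst-case MSE above $(1+c)/(4N)$, for some fixed $c>0$ and all large $N$.

At the minimax regret rate, the loss grows with the size of the problem.

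**Proposition 3.** *Suppose that an algorithm has regret at most $R\le N/8$ on all $K$-armed Bernoulli bandits. Then every estimator of its value has, on one of them,*

$$\mathbb E(\hat J-J)^2\ge\frac{R^2}{16N^2}\exp\Big(-\frac{12R^2}{KN}\Big).$$

For $R$ of order $\sqrt{KN}$, this bound is of order $K/N$.

## 5 Discussion

In both of our settings, an RL algorithm can have $\tilde O(\sqrt N)$ regret and still be evaluated from one run almost as accurately, in the worst case, as a fixed treatment. Explicit ASPs have a role here beyond importance weighting. Through the penalty $\psi$, they reveal the run-to-run variation in learning, and this lets the algorithm cancel it.

Several limitations remain. The dependence of (6) on $d$ and $H$ is worse than the minimax regret rate, and Proposition 3 shows only that some loss is necessary. For fixed $K$, the best constant in the exponent is located only between $\theta_K$ and $\pi$. The logarithmic factors make MSL unsuitable as written for small trials, and we report no simulations. MSL also deliberately gives up reward by playing the reference policy. Finally, the guarantees concern sequential episodes and the return that the algorithm optimizes. They do not cover secondary outcomes or overlapping enrollment.

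## A Construction of the Soft Learners

This appendix proves Proposition 1. We use Freedman's inequality in the following form (Beygelzimer et al., 2011). For martingale differences $|X_t|\le b$ and fixed $0<\lambda\le1/b$, with probability at least $1-\delta$,

$$\sum_tX_t\le\lambda\sum_t\mathbb E[X_t^2\mid\text{past}]+\lambda^{-1}\log(1/\delta).\tag{7}$$

### A.1 Linear MDPs

**The learner.** Let $\beta=Cd\sqrt{\log(2dHN)}$. Before each episode, set $\hat V_{H+1}=0$ and work backward. At step $h$, let $\Sigma_h=I+\sum_j\phi_{j,h}\phi_{j,h}^\top$, summing over earlier episodes, and set

$$\hat\theta_h=\Sigma_h^{-1}\sum_j\phi_{j,h}\big(R_{j,h}+\hat V_{h+1}(S_{j,h+1})\big).$$

Let $\hat Q_h$ be $\langle\phi,\hat\theta_h\rangle+\beta\|\phi\|_{\Sigma_h^{-1}}$ truncated to $[0,(H-h+1)/H]$. Define

$$\hat V_h(s)=\tau\log\frac1{|\mathcal A|}\sum_ae^{\hat Q_h(s,a)/\tau},\qquad\mu_h(a\mid s)\propto e^{\hat Q_h(s,a)/\tau}.$$

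**Confidence.** We follow Jin et al. (2020). For a fixed $f:\mathcal S\to[0,1]$, let $\xi_j^f$ be $R_{j,h}+f(S_{j,h+1})$ minus its conditional mean. By Abbasi-Yadkori et al. (2011, Theorem 1), with probability at least $1-\delta$ and simultaneously for all episodes,

$$\Big\|\sum_j\phi_{j,h}\xi_j^f\Big\|_{\Sigma_h^{-1}}^2\le d\log(1+N)+2\log(1/\delta).$$

Each possible $\hat V_{h+1}$ is specified by a vector of norm at most $N$ and a matrix between $0$ and $\beta^2I$. Truncation and the soft maximum are 1-Lipschitz in the supremum norm. These functions therefore have a $1/N$-net of log-size $O(d^2\log(2dN\beta))$. Replacing a function by its net point changes the norm above by at most 2. The ridge bias contributes at most $2\sqrt d$.

For large enough $C$, a union bound shows that, with probability at least $1-N^{-2}/2$, every regression has error at most $\beta\|\phi\|_{\Sigma_h^{-1}}$ at every $(s,a)$. On this event the residual $e_h=\hat Q_h-\mathbb E[R_h+\hat V_{h+1}(S_{h+1})\mid s,a]$ satisfies

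$$0\le e_h\le2\beta\|\phi\|_{\Sigma_h^{-1}}.$$

**Soft suboptimality.** Let $X=\sum_he_h(S_h,A_h)$. Since $\tau\log(|\mathcal A|\mu_h)=\hat Q_h-\hat V_h$, telescoping gives, for every $\mu'\in\mathcal P$,

$$V(\mu')-\tau\Psi(\mu')=\hat V_1(s_0)-\mathbb E_{\mu'}X-\tau\,\mathrm{KL}(\mathbb P_{\mu'}\|\mathbb P_\mu).\tag{8}$$

By the Gibbs variational inequality and $X\ge0$,

$$\eta(\mu)\le\mathbb E_\mu X+\tau\log\mathbb E_\mu e^{-X/\tau}\le\frac{\mathbb E_\mu X^2}{2\tau}\le\frac{2\beta^2H}\tau\,\mathbb E_\mu\sum_h\|\phi(S_h,A_h)\|_{\Sigma_h^{-1}}^2.$$

Over all episodes, the realized squared norms total at most $2dH\log(1+N)$ (Abbasi-Yadkori et al., 2011, Lemma 11). By (7) with $\lambda=1/(2H)$, their conditional means total $O(dH\log N)$ with probability at least $1-N^{-2}/2$. This gives the stated $B$.

Finally, apply (8) to the exact soft Bellman recursion, for which $X=0$. Calling its policy $\mu^\tau$, we obtain $\eta(\mu')=\tau\,\mathrm{KL}(\mathbb P_{\mu'}\|\mathbb P_{\mu^\tau})$. □

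### A.2 No Model

**The learner.** For an observed episode, let $w_\mu$ be the product of the probabilities that $\mu$ assigns to the actions taken. Let $w_p=\sum_\mu p(\mu)w_\mu$. The ASPs of the mixture $p$ are ratios of consecutive partial versions of $w_p$. This is the particle formula of Xu, Yan & Murphy (2024), used with exact weights.

Let $\iota=\log(4|\Pi|N^3)$, $\lambda_t=1/(t\tau)$ and $\gamma_t=\iota\lambda_t$. In episode $t$, play $p_t(\mu)\propto\exp(-\lambda_t\hat L_{t-1}(\mu))$, where

$$y_t=1-G_t,\qquad\hat y_t(\mu)=\frac{y_tw_\mu}{w_{p_t}+\gamma_t},\qquad\hat L_t=\sum_{j\le t}\hat y_j.$$

Write $\bar y=1-V$ and $f=1-F$. The soft optimum is $p^*(\mu)=|\Pi|^{-1}e^{-(\bar y(\mu)-f)/\tau}$, and $\eta(p)=\tau\,\mathrm{KL}(p\|p^*)$. Data processing gives the last claim of Proposition 1. Abbreviate $\eta_t=\eta(p_t)$.

**Three concentration bounds.** Let $\xi_t=y_t-\langle p_t,\bar y\rangle$, $b_t=\gamma_t/(w_{p_t}+\gamma_t)$ and $W=6|\mathcal A|^H\iota(1+\log N)/\tau$. With probability at least $1-\frac34N^{-2}$, for all $t$ and $\mu$,

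$$\hat L_t(\mu)\le t\bar y(\mu)+t\tau,\qquad\Big|\sum_{j\le t}\xi_j\Big|\le\sqrt{t\iota}\le t\tau+W,\qquad2\sum_{j\le N}b_j\le W.\tag{9}$$

For the first bound, $\gamma_j\hat y_j\le\log(1+\gamma_jy_jw_\mu/w_{p_j})$. Hence $e^{\gamma_j(\hat y_j-\bar y)}$ has conditional mean at most 1. By Jensen's inequality, the same holds with $\gamma_t\le\gamma_j$ in the exponent. Markov's inequality and a union bound give the claim.

The second bound is Azuma's inequality. The third follows from (7), since $\mathbb E[1/w_{p_t}\mid\text{past}]\le|\mathcal A|^H$.

**A potential.** Let

$$\Phi_t=\min_p\{\langle p,\hat L_t\rangle+t\tau\Psi(p)\},$$

and let $\Phi_t^-$ be the same minimum with $\hat L_{t-1}$ in place of $\hat L_t$. The latter is attained at $p_t$, so $\Phi_t^-\ge\Phi_{t-1}+\tau\Psi(p_t)$. Also

$$\Phi_t-\Phi_t^-=-\lambda_t^{-1}\log\langle p_t,e^{-\lambda_t\hat y_t}\rangle\ge\langle p_t,\hat y_t\rangle-\tfrac{\lambda_t}2\langle p_t,\hat y_t^2\rangle\ge y_t-2b_t.$$

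Summing, and comparing with $p^*$, gives

$$\sum_{j\le t}(\eta_j+\xi_j)-W\le\Phi_t-tf\le\langle p^*,\hat L_t-t\bar y\rangle.\tag{10}$$

Thus $\sum_t\eta_t\le W+\sum_tX_t$, where $X_t=\langle p^*,\hat y_t-\bar y\rangle-\xi_t$. Let $t_0=\min\{N,\lceil W/\tau\rceil\}$. By (9), the terms with $t\le t_0$ total at most $5W$.

**Later episodes.** For $t>t_0$, (9) and (10) give

$$\log\frac{p^*(\mu)}{p_t(\mu)}=\lambda_t\big(\hat L_{t-1}(\mu)-\Phi_t^-\big)-\frac{\bar y(\mu)-f}\tau\le\lambda_t(2t\tau+2W+1)\le5.$$

Put $\zeta_t=y_t(w_{p^*}/w_{p_t}-1)$, so that $X_t\le\zeta_t-\mathbb E[\zeta_t\mid\text{past}]$. On the predictable event $p^*\le e^5p_t$, we have $|\zeta_t|\le e^5$ and

$$\mathbb E[\zeta_t^2\mid\text{past}]\le\sum_\mu\frac{(p^*-p_t)^2}{p_t}\lesssim\sum_\mu(\sqrt{p^*}-\sqrt{p_t})^2\le\frac{\eta_t}\tau.$$

Apply (7) to the centered $\zeta_t$, multiplied by the indicator of this event. Take $\delta=e^{-\iota}$ and let $\lambda$ be a small constant times $\tau$. Then $\sum_{t>t_0}X_t\le\frac12\sum_t\eta_t+C\iota/\tau$. Hence $\sum_t\eta_t\lesssim W$ with probability at least $1-N^{-2}$. □

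## B Proofs

### B.1 Proof of Proposition 2

The left side of (3) increases smoothly from $-\infty$ to $\infty$. Its derivative in $P$ is

$$D(P)=\frac1{\varepsilon\sqrt s}+\frac1{\ell P}+\frac1{1-P}\ge\max\Big\{\frac1{\varepsilon\sqrt s},\frac1{\ell s}\Big\},$$

and $\dot P=1/D$. Each summand has logarithmic derivative at most $1/s$ in absolute value. Hence $|\ddot P|=\dot P^2|D'|/D\le\dot P^2/s\le\ell^2s$.

Item 2 follows from $\ell^{-1}\log P\le\log(x/\Delta_0)-2$.

For item 3, rewrite (3) as

$$x(1-P)=e^2\Delta_0P^{1/\ell}\exp\big(2\varepsilon^{-1}\arcsin\sqrt P\big).$$

This gives the upper bound, and the lower bound when $P\ge1/2$. The lower bound is immediate when $P<1/2$. □

### B.2 Proof of Theorem 1

If step 1 of the algorithm applies, then (4) and (5) are immediate, and $\mathrm{Reg}\le N$ implies (6). So assume $\Delta_0<1$ and $N\ge N_0$.

Write $u=\tau\Lambda$ and $\bar\eta=B/\tau$. The parameter choices give

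$$N\nu\ge N\nu\Delta_0\ge\ell^9,\qquad\bar\eta=N\nu\ell^{-4},\qquad u=\Delta_0\ell^{-5},\qquad\nu\le\Delta_0\ell^{-15}.\tag{11}$$

Unless an argument is shown, $P$, $s$ and their derivatives are evaluated at $\Delta$. By Proposition 2, multiplying the argument by $1+O(\ell^{-4})$ multiplies each of $P$, $1-P$, $s$ and $g$ by $1+O(\ell^{-3})$.

We show that both $J$ and $\hat J$ are close to the deterministic target

$$T=V_0+g(\Delta).$$

**Step 1: screening.** By (2), Assumption 1 and Azuma's inequality, with probability $1-O(N^{-2})$ every $m$ reached during screening satisfies

$$|D_m-m\Delta|\le C\sqrt{m\ell}+\bar\eta\lesssim N\nu\ell^{-4}.$$

The last inequality uses $m\le2N\nu/\Delta_0$ and (11). Condition on screening data with this property and with total soft suboptimality at most $\bar\eta$.

At the stopping time $D_m\le N\nu+1$, so $m\Delta\le2N\nu$. If the threshold was reached, then $\tilde\Delta=\Delta(1+O(\ell^{-4}))$. Otherwise $\Delta\le2\Delta_0$.

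Since $T\in[V_0,F]$, the screening episodes satisfy

$$\sum|v_i-T|\le2m(\Delta+u)+\bar\eta\lesssim N\nu.$$

Also $N'=N(1-O(\ell^{-15}))$.

Suppose that the algorithm exits at its step 3. Then $g(\Delta)\lesssim\nu$, either by the accuracy of $\tilde\Delta$ or by item 2 of Proposition 2. So $\bar v=T+O(\nu)$, and $\hat J$ is the mean of $N'$ i.i.d. returns with expectation $T+O(\nu)$. The bounds (15) and (16) below therefore hold in this case.

Otherwise $g(\Delta)\ge\nu/2>1/N$. Since $\Delta\le1$, Proposition 2 gives

$$\Delta>e\Delta_0,\qquad\Delta(1-P)\ge\Delta_0/2,\qquad s\Delta\gtrsim\nu.\tag{12}$$

In particular $Ns\gtrsim\ell^9$, and $m'=(Ns/4)(1+O(\ell^{-3}))$. Steps 2 to 4 of the proof treat this case.

**Step 2: the episode counts.** Let $n_1$ and $n_0$ count the learner and reference episodes after screening. Let $M_1$ and $M_0$ be the corresponding sums of $Y_i-\mathbb E[Y_i\mid\text{past}]$.

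Let $\Omega$ be the event that the fresh learner has $\sum\eta\le\bar\eta$ and that, for both sources and every $n$, the first $n$ of these differences sum to at most $C\sqrt{n\ell}$ in absolute value. Then $\mathbb P(\Omega^c)=O(N^{-2})$.

On $\Omega$, the differences of sample means in steps 4 and 6 of the algorithm are both within $O(\delta)$ of $\Delta$, where

$$\delta=\sqrt{\frac\ell{Ns}}+\frac{\bar\eta}{Ns}.$$

By (11) and (12),

$$\frac\delta\Delta\lesssim\sqrt{\frac\ell{N\nu\Delta_0}}+\frac{\bar\eta}{N\nu}\lesssim\ell^{-4},\qquad\frac{\ell^2s\delta^2}\Delta\lesssim\frac{\ell^3}{N\Delta_0}+\frac{\ell^2\bar\eta^2}{N^2\nu}\lesssim\nu.\tag{13}$$

Thus $\hat\Delta$ is not raised to $\Delta_0$, and $|P(\hat\Delta)-P|\lesssim s\ell^{-3}$.

Recall that $m'$ is close to $Ns/4$ and that $s\le\min\{P,1-P\}$. The meter is therefore below its target after $m'$ learner episodes, and it reaches the target before the episodes run out. Writing $U=\sum\tau\psi_i$ for this learner's total bonus,

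$$n_1+U/\hat\Delta=N'P(\hat\Delta)+O(1).\tag{14}$$

Moreover,

$$\frac U{\hat\Delta}\lesssim\frac{NPu}\Delta=\frac{Nsu}{\Delta(1-P)}\lesssim Ns\ell^{-5}.$$

Consequently, on $\Omega$,

$$n_1=NP(1+O(\ell^{-3})),\qquad n_0=N(1-P)(1+O(\ell^{-3})).$$

**Step 3: the value of the run.** Let $M_U=\tau\sum(\psi_i-\Psi(\mu_i))$, summed after screening. It has mean zero and $L^2$ norm at most $u\sqrt N\le N\nu$. Over the same episodes,

$$\sum v_i=N'V_0+n_1\Delta+U-M_U-\sum\eta(\mu_i),$$

where the last sum is over learner episodes. By (14), on $\Omega$,

$$n_1\Delta+U=N'\Delta P(\hat\Delta)+\frac U{\hat\Delta}(\hat\Delta-\Delta)+O(1).$$

The middle term is $O(Ns\ell^{-5}\delta)=O(N\nu)$. Near $\Delta$ we have $|P''|\lesssim\ell^2s/\Delta^2$. Taylor's theorem and (13) give

$$\Delta P(\hat\Delta)=g(\Delta)+\dot P\,(\hat\Delta-\Delta)+O(\nu).$$

Write $\hat\Delta-\Delta=Z+O(\bar\eta/m')$, where $Z$ is the difference of the two martingale averages over the first $m'$ episodes of each source. The sample size $m'$ is fixed by the screening data, so $\mathbb EZ=0$ and $\mathbb EZ^2\lesssim1/(Ns)$. Proposition 2 gives

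$$\dot P\,\bar\eta/m'\lesssim\ell\bar\eta/N\le\nu,\qquad\mathbb E(\dot PZ)^2\lesssim\varepsilon^2/N.$$

Including the screening episodes, we obtain on $\Omega$

$$\bar v-T=\frac{N'}N\dot PZ-\frac{M_U}N+O(\nu).$$

The left side and the first two terms on the right are $O(1)$ on $\Omega^c$ as well. Hence

$$|\mathbb E\bar v-T|\lesssim\nu,\qquad\mathbb E(\bar v-T)^2\lesssim\varepsilon^2/N+\nu^2.\tag{15}$$

**Step 4: the estimator.** Put $a=g'(\Delta)=P+\dot P$. Near $\Delta$ we have $|g''|\lesssim\ell^2s/\Delta$. By (13), the untruncated estimator satisfies, on $\Omega$,

$$\hat J-T=a(\bar Y_1-F)+(1-a)(\bar Y_0-V_0)+O(\nu).$$

Since $a\le(1+\ell)P$, the soft suboptimalities contribute at most $a\bar\eta/n_1\lesssim\nu$. Define

$$W_1=\frac{aM_1}{NP},\qquad W_0=\frac{(1-a)M_0}{N(1-P)}.$$

By Step 2, on $\Omega$,

$$\hat J-T=W_1+W_0+O\big(\ell^{-3}(|W_1|+|W_0|)+\nu\big).$$

The source of each episode is chosen from the past. Hence $\mathbb EM_0M_1=0$ and $\mathbb EM_j^2\le\frac14(1+u)^2\,\mathbb En_j$ for $j=0,1$. It follows that

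$$\mathbb E(W_1+W_0)^2=\mathbb EW_1^2+\mathbb EW_0^2\le\frac{1+O(\ell^{-3})}{4N}\left(\frac{a^2}P+\frac{(1-a)^2}{1-P}\right).$$

The bracket equals $1+\dot P^2/s$, which is at most $1+\varepsilon^2$. Truncation cannot increase $|\hat J-T|$, and it bounds the error by 1 on $\Omega^c$. Minkowski's inequality now gives

$$\mathbb E(\hat J-T)^2\le\frac{1+\varepsilon^2+O(\ell^{-3})}{4N}.\tag{16}$$

**Step 5: conclusion.** The excluded screening outcomes have probability $O(N^{-2})$, so (15) and (16) hold unconditionally. Since $J=\mathbb E\bar v$, we have $|J-T|\lesssim\nu$. This proves (4) and (5).

Finally, $\sup_{\mu\in\mathcal P}V(\mu)\le F+u$. By Proposition 2,

$$\mathrm{Reg}\le N\big(u+\Delta(1-P)+C\nu\big)\lesssim e^{\pi/\varepsilon}N\Delta_0,$$

which is (6). □

### B.3 Proof of Corollary 1

The hypothesis on (6) gives $e^{\pi/\varepsilon_N}\Delta_0\to0$, so step 1 of the algorithm is eventually skipped. By (5), $\sqrt N(\bar v-J)\to0$ in probability.

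The fraction of learner episodes is $P+o_{\mathbb P}(1)$. This follows from Step 2 above when the metering stage is reached. When it is not, $g(\Delta)\lesssim\nu$ forces $P\lesssim N^{-1}+\nu/\Delta_0\to0$.

Now use the last claim of Proposition 1, Pinsker's inequality and Cauchy–Schwarz. With probability tending to one, the learner episodes satisfy

$$\frac1N\sum_i\mathrm{TV}(\mathbb P_{\mu_i},\mathbb P_{\mu^\tau})\le\sqrt{\frac{\bar\eta}{\tau N}}\to0.$$

The average conditional variance of the returns is therefore $\sigma_N^2+o_{\mathbb P}(1)$, where

$$\sigma_N^2=P\,\mathrm{Var}_{\mu^\tau}(G)+(1-P)\,\mathrm{Var}_{\mu^0}(G).$$

This quantity is deterministic and bounded away from zero. A martingale array with uniformly vanishing increments, whose total conditional variance tends to 1 in probability, is asymptotically standard normal (Hall & Heyde, 1980, Corollary 3.1). With (1), this gives $\sqrt N(\bar G-J)/\sigma_N\Rightarrow\mathcal N(0,1)$.

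It remains to check the sample variance. We have

$$\frac1N\sum_i|v_i-F|\le u+\Delta(1-P)+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$

Hence $\hat\sigma^2=N^{-1}\sum_i(G_i-v_i)^2+o_{\mathbb P}(1)=\sigma_N^2+o_{\mathbb P}(1)$. □

### B.4 Proof of Theorem 2

We turn the Cramér–Rao bound into a differential inequality, a method that goes back to Hodges & Lehmann (1951). We may assume $\hat J\in[0,1]$.

Give one distinguished arm the mean $x+\Delta$ and all other arms the mean $x$, where $|x-\frac12|\le\varepsilon^2$ and $0\le\Delta\le\varepsilon^6$. Let $p(x,\Delta)$ be the expected fraction of episodes on the distinguished arm. Then

$$J=x+\Delta p,\qquad\mathrm{Reg}=N\Delta(1-p).$$

Write $\langle\cdot\rangle$ for the uniform average over $x$, and put $\bar p(\Delta)=\langle p\rangle$. At $\Delta=0$ the environment does not depend on which arm is distinguished. We can therefore choose the arm so that $\bar p(0)\le1/K$.

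**Step 1: an information inequality.** Let $f(x,\Delta)=\mathbb E\hat J$ and $b=f-J$. Both $f$ and $p$ are polynomials.

The scores for the two means $x+\Delta$ and $x$ are orthogonal martingales. Their variances are at most $4Np/(1-16\varepsilon^4)$ and $4N(1-p)/(1-16\varepsilon^4)$. Their covariances with $\hat J$ are the derivatives $f_\Delta$ and $f_x-f_\Delta$. Bessel's inequality gives

$$\frac{4N\,\mathrm{Var}\hat J}{1-16\varepsilon^4}\ge\frac{f_\Delta^2}p+\frac{(f_x-f_\Delta)^2}{1-p}=f_x^2+\frac{(f_\Delta-pf_x)^2}{p(1-p)}.$$

A numerator vanishes whenever its denominator does, and we read such a ratio as zero.

We have $f=x+\Delta p+b$ and $|b|\le N^{-1/2}\le\varepsilon^6$. Evaluating $f$ at the two ends of the range of $x$ gives $\langle f_x\rangle=1+O(\varepsilon^4)$. Averaging the MSE hypothesis therefore yields

$$\langle(f_x-1)^2\rangle+\Big\langle\frac{(f_\Delta-pf_x)^2}{p(1-p)}\Big\rangle+4N\langle b^2\rangle\le\varepsilon^2+O(\varepsilon^4).\tag{17}$$

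**Step 2: the share moves slowly.** Decompose

$$\langle f_\Delta\rangle-\bar p=\langle f_\Delta-pf_x\rangle+\langle(p-\bar p)(f_x-1)\rangle+O(\varepsilon^4).$$

Let $\omega(y)=\sqrt{(y(1-y))_+}$. Since $\langle p(1-p)\rangle+\langle(p-\bar p)^2\rangle=\omega(\bar p)^2$, Cauchy–Schwarz and (17) give

$$|\langle f_\Delta\rangle-\bar p|\le\varepsilon\,\omega(\bar p)+O(\varepsilon^3).$$

Define $q(\Delta)=\langle f-x\rangle/\Delta$. By (17), $|q-\bar p|\le\varepsilon/(\Delta\sqrt N)$.

Let $\Delta_*=\sqrt{\varepsilon/N}$. For $\Delta\ge\Delta_*$ we have $|q-\bar p|\le\sqrt\varepsilon$, and hence $\omega(\bar p)\le\omega(q)+\varepsilon^{1/4}$. Since $\Delta q'=\langle f_\Delta\rangle-q$, for small $\varepsilon$ we obtain

$$|\Delta q'|\le\varepsilon\big(\omega(q)+2\varepsilon^{1/4}\big)+\frac\varepsilon{\Delta\sqrt N}.$$

Let $\Theta(y)=\int_0^y(\omega(z)+2\varepsilon^{1/4})^{-1}dz$. Integrating in $\log\Delta$ gives

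$$\Theta(q(\Delta))\le\Theta(q(\Delta_*))+\varepsilon\log(\Delta/\Delta_*)+\varepsilon^{1/4}.\tag{18}$$

**Step 3: conclusion.** The derivative $\partial_\Delta p$ is the covariance of a $[0,1]$-valued variable with a score, so $|\partial_\Delta p|\le2\sqrt N$. Hence $q(\Delta_*)\le1/K+3\sqrt\varepsilon$.

The function $\Theta$ is increasing and $\varepsilon^{-1/4}$-Lipschitz. As $\varepsilon\to0$, it converges to $2\arcsin\sqrt y$ uniformly on $[0,1]$. So (18) implies

$$2\arcsin\sqrt{\bar p(\Delta)}\le2\arcsin K^{-1/2}+\varepsilon\log(\Delta\sqrt N)+o(1).$$

The last term tends to zero with $\varepsilon$, uniformly in everything else.

Take $\Delta=\min\{\varepsilon^6,\ N^{-1/2}e^{(\theta_K-\gamma)/\varepsilon}\}$, which is at least $\Delta_*$. For small $\varepsilon$, the right side above is at most $\pi-\gamma/2$. Thus $1-\bar p(\Delta)\ge\sin^2(\gamma/4)$, and some $x$ has $\mathrm{Reg}\ge N\Delta\sin^2(\gamma/4)$. □

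### B.5 Proof of Corollary 2

Fix $0<\alpha'<\alpha$ and run MSL with $\varepsilon=\pi/(\alpha'\log N)$. By (6), its regret is at most $N^{1/2+\alpha'+o(1)}$. Bound (4) then gives the upper bound as $\alpha'\uparrow\alpha$.

For the lower bound, fix $\gamma\in(0,1)$ and take $\varepsilon=(\pi-3\gamma)/(\alpha\log N)$. For large $N$ we have $\theta_{K_N}\ge\pi-\gamma$, and the regret forced by Theorem 2 exceeds $N^{1/2+\alpha}$. Hence $4N\mathcal E_N(N^{1/2+\alpha})\ge1+\varepsilon^2$. Let $\gamma\downarrow0$. □

### B.6 Proof of Proposition 3

Let $\mathbb P_0$ be the law of a run when all means equal $1/2$, so that $J=1/2$. Some arm is played at most $N/K$ times in expectation under $\mathbb P_0$. Raise its mean by $\Delta=2R/N\le1/4$, and call the resulting law $\mathbb P_1$. The regret bound forces $J\ge1/2+\Delta/2$ under $\mathbb P_1$.

The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{3\Delta^2N}K=\frac{12R^2}{KN}.$$

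By the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2),

$$\mathbb P_0\big(\hat J\ge\tfrac12+\tfrac\Delta4\big)+\mathbb P_1\big(\hat J<\tfrac12+\tfrac\Delta4\big)\ge\tfrac12e^{-12R^2/(KN)}.$$

In one of the two environments, the error is therefore at least $\Delta/4$ with probability at least $\frac14e^{-12R^2/(KN)}$. This gives the stated bound. □
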